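# Wasserstein Oracle Inequalities for Variational Inference: Is the KL-Optimal Gaussian Also Good for Transport?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein PAC-Bayes bounds for the Bures-Wasserstein SGD contain the distance from the Gibbs posterior to its Gaussian surrogate. That surrogate is selected with the Kullback-Leibler (KL) divergence, so it need not be the nearest Gaussian. We determine how much this selection can lose. For the $p$-Wasserstein distance with $1<p<\infty$, it loses only a dimension-free factor. The worst-case factor has order $L^2/\sqrt{\log L}$ when the tempered risk is $L$-Lipschitz, and order $L$ when it is also convex. For convex smooth risks with condition number $\kappa$, and $p\ge2$, it has order $\sqrt\kappa$. For $p=1$ no finite factor exists: a best error of $\varepsilon$ becomes $\varepsilon\log(1/\varepsilon)$ for Lipschitz risks, and $\varepsilon\sqrt{\log(1/\varepsilon)}$ if they are also convex and smooth. Each of these rates comes with a matching lower bound.

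**Keywords:** Variational inference, Wasserstein distance, PAC-Bayes, Oracle inequality

## 1 Introduction and state-of-the-art results

*On Gaussian surrogates.* The Gibbs posterior $Q^*$ minimises the PAC-Bayesian objective of Catoni (2007), but it is rarely tractable. Gaussian variational inference (VI) replaces it by a Gaussian $\hat Q$ minimising $\mathrm{KL}(\cdot,Q^*)$. For smooth strongly log-concave targets, the Bures-Wasserstein SGD approximates $\hat Q$ at a known rate (Lambert et al., 2022).

*A surrogate chosen in KL and assessed in Wasserstein distance.* Haddouche and Guedj (2023) turn this rate into a generalisation bound. Their bound keeps a term $W_1(\hat Q,Q^*)$ that further optimisation cannot remove. They interpret it as the price paid when Gaussian measures approximate $Q^*$ poorly. However, the term concerns one particular Gaussian, chosen by another criterion. This raises a question:

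> If some Gaussian is close to $Q^*$ in Wasserstein distance, must $\hat Q$ be comparably close?

In numerical analysis, the corresponding property of Galerkin approximations is Céa's lemma (Céa, 1964). We know of no earlier version for Gaussian VI.

*The accuracy of Gaussian VI.* Katsevich and Rigollet (2024) bound its total variation, mean and covariance errors for four times differentiable potentials, when the sample size is large compared with the squared dimension. Margossian and Saul (2024) prove exact recovery of means and correlations under symmetry. Huggins et al. (2018, 2020) bound the Wasserstein error of a given approximation by stronger discrepancies. Sheng et al. (2025) prove that mean-field VI is stable under perturbations of the score. None of these results compares the error of VI with the smallest Wasserstein error in the variational family.

*Outline.* Sections 1.1 to 1.3 give the setting, the obstacles and the results. Section 2 proves a local estimate, on which the Lipschitz case rests. Section 3 treats $1<p<\infty$, Section 4 treats $p=1$, and Section 5 returns to the Bures-Wasserstein SGD. Appendix A lists the standard facts (F1) to (F4) used in the proofs. Appendix B contains the remaining proofs.

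### 1.1 Framework

*Learning problem.* Predictors lie in $\mathbb R^d$. For a loss $\ell$ and a sample $S$, we write $R$ for the risk, $R_S$ for the empirical risk and $\Delta_S=R-R_S$. These extend to measures by integration. The prior is an isotropic Gaussian, which we normalise to $P=\mathcal N(0,I)$. The Gibbs posterior is
$$\mathrm dQ^*\propto e^{-u}\,\mathrm dP,\qquad u=\tfrac{\lambda}{2K}R_S .$$
Its potential is $V(x)=u(x)+|x|^2/2$. If every $\ell(\cdot,z)$ is $K$-Lipschitz, then $u$ is $\lambda/2$-Lipschitz. Our results hold for each fixed sample, under some of the following assumptions.

- **(L)** $u$ is $L$-Lipschitz. We then set $\Lambda=2+L$.
- **(C)** $u$ is convex.
- **(S)** $u$ is $C^2$ and $I\preceq\nabla^2V\preceq\kappa I$.

*Definitions.* Let $\mathrm{BW}(\mathbb R^d)$ be the set of non-degenerate Gaussians. We set
$$\hat Q\in\operatorname*{argmin}_{G\in \mathrm{BW}(\mathbb R^d)}\mathrm{KL}(G,Q^*),\qquad \varepsilon_p=\inf_{G\in \mathrm{BW}(\mathbb R^d)}W_p(G,Q^*).$$
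A minimiser exists, since sublevel sets of the KL divergence are weakly compact and weak limits of Gaussians are Gaussian. Our statements hold for every minimiser. If $\varepsilon_p=0$ then $\hat Q=Q^*$, so we assume $\varepsilon_p>0$.

For a Gaussian $G$, $\sigma_-^2$ and $\sigma_+^2$ denote the extreme eigenvalues of its covariance. We write $\|\xi\|_s=(\mathbb E|\xi|^s)^{1/s}$, and $Z$ is always standard Gaussian. The constants $c,C>0$ are universal, and $c_p,C_p$ depend only on $p$. Their values may change between lines.

### 1.2 From KL to Wasserstein: limits of the existing tools

*Entropy bounds lose a square root.* Under (L) and (C), the HWI inequality (Otto and Villani, 2000), applied to a suitable Gaussian, gives $\mathrm{KL}(\hat Q,Q^*)\le C\Lambda\varepsilon_2$. Talagrand's inequality then yields
$$W_2(\hat Q,Q^*)\le C\sqrt{\Lambda\varepsilon_2}.\tag{1}$$
This does not bound the ratio $W_2(\hat Q,Q^*)/\varepsilon_2$ as $\varepsilon_2\to0$. The difficulty is that an oscillating density can have a KL divergence much larger than its squared transport distance.

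*Score bounds require more information.* Estimates based on the Fisher distance apply when $\nabla V$ is close to an affine map. A small value of $\varepsilon_p$ does not give closeness of the same order.

*Moment matching is a different procedure.* By the inequality of Gelbrich (1990), the Gaussian with the mean and covariance of $Q^*$ lies within $2\varepsilon_2$ of $Q^*$. Finding it requires the integrals that VI is meant to avoid, and it is not the limit of the Bures-Wasserstein SGD.

### 1.3 Summary of our contributions

*Sharp oracle inequalities.* The table gives the worst-case order of $W_p(\hat Q,Q^*)/\varepsilon_p$ over all dimensions, for large $L$ or $\kappa$, up to constants depending on $p$.

| Assumptions | Range of $p$ | Worst-case ratio | Theorems |
|---|---|---|---|
| (L) | $1<p<\infty$ | $L^2/\sqrt{\log L}$ | 4 and 6 |
| (L), (C) | $1<p<\infty$ | $L$ | 4 and 6 |
| (S) | $2\le p<\infty$ | $\sqrt\kappa$ | 5 and 6 |

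*The 1-Wasserstein distance is exceptional.* At $p=1$ the ratio is unbounded, even in dimension one with $L=1$ and $\kappa=2$. For fixed $L\ge1$ and $\kappa\ge2$, its worst-case growth is $\log(1/\varepsilon_1)$ under (L), and $\sqrt{\log(1/\varepsilon_1)}$ under (L) and (S). These are Theorems 7 and 8.

*Discussion about the assumptions.* The first line of the table requires neither convexity nor smoothness, so the VI objective may have several local minima. We only use the fact that $\hat Q$ has no larger KL divergence than one well-chosen Gaussian. The square root in (1) disappears because we estimate the difference of these two divergences directly.

## 2 A local estimate for the variational Gaussian

Throughout this section we assume (L). We fix $1<p\le2$, its conjugate exponent $q=p/(p-1)$, and $G\in\mathrm{BW}(\mathbb R^d)$. Let $(X,Y)$ be a $W_p$-optimal coupling of $G$ and $Q^*$, and set
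$$\xi=Y-X,\qquad r=\log\frac{\mathrm dG}{\mathrm dP},\qquad f=\log\frac{\mathrm dG}{\mathrm dQ^*}.$$
A function written without an argument is evaluated at $X$.

### 2.1 A weighted HWI inequality

**Lemma 1.** *Let $w\ge0$ be bounded and locally Lipschitz, with a gradient of polynomial growth. Then*
$$\mathbb E[wf]\le\mathbb E\Big[\big(w\,(L+|\nabla r|)+|\nabla w|\big)\,|\xi|\Big].$$

For $w=1$ this is an inequality of HWI type, and the proof uses the displacement convexity argument of Otto and Villani (2000). The weight will localise the estimate to the region where $\hat Q$ has less mass than $G$.

**Proof.** By homogeneity, and by adding to $w$ a constant that tends to zero, we may assume $\inf w>0$ and $\mathbb Ew=1$. Reweight the law of $(X,Y)$ by $w(X)$, and call the new marginals $\mu$ and $\mu'$. The reweighted coupling is still optimal (Villani, 2009, Theorem 4.6).

We have $\mathrm d\mu/\mathrm dG=w$, while $\mathrm d\mu'/\mathrm dQ^*$ is the conditional expectation of $w(X)$ given $Y$. Jensen's inequality gives $\mathrm{KL}(\mu',Q^*)\le\mathrm{KL}(\mu,G)$. Therefore
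$$\begin{aligned}\mathbb E[wf]&=\mathrm{KL}(\mu,Q^*)-\mathrm{KL}(\mu,G)\le \mathrm{KL}(\mu,Q^*)-\mathrm{KL}(\mu',Q^*)\\&\le \mathrm{KL}(\mu,P)-\mathrm{KL}(\mu',P)+L\,\mathbb E[w|\xi|].\end{aligned}$$

Let $\psi=\log(\mathrm d\mu/\mathrm dP)=\log w+r$, and let $\mu_s$ be the reweighted law of $X+s\xi$. The change of measure inequality gives $\mathrm{KL}(\mu_s,P)\ge\int\psi\,\mathrm d\mu_s$, with equality at $s=0$. By (F3), for $0<s\le1$,
$$\mathrm{KL}(\mu',P)-\mathrm{KL}(\mu,P)\ge s^{-1}\,\mathbb E\big[w(X)\,(\psi(X+s\xi)-\psi(X))\big].$$
As $s\to0$, dominated convergence shows that the right-hand side tends to $\mathbb E[(\nabla w+w\nabla r)\cdot\xi]$. The claim follows. ∎

### 2.2 Removing the square root

**Proposition 2.** *Let $\delta\ge q\,\big(L+\|\nabla r\|_{2q}+1/\sigma_-\big)\,W_p(G,Q^*)$. Then $\mathrm{KL}(\hat Q,Q^*)\le\delta$. Moreover, there is a universal $c_0>0$ such that*
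$$\delta\le c_0\quad\Longrightarrow\quad \mathrm{KL}(\hat Q,G)\le C\delta^2\quad\text{and}\quad W_2(\hat Q,G)\le C\sigma_+\delta .$$

Thus the two Gaussians have divergence at most $\delta$ from $Q^*$, but divergence $O(\delta^2)$ from each other.

**Proof.** Lemma 1 with $w=1$ gives $\mathrm{KL}(\hat Q,Q^*)\le\mathrm{KL}(G,Q^*)\le\delta$. Now assume $\delta\le c_0$, and set
$$\rho=\frac{\mathrm d\hat Q}{\mathrm dG},\qquad g=\log\rho,\qquad h=\|g\|_2,\qquad a=1-e^{-|g|}.$$
The function $g$ is a polynomial of degree at most two. Our aim is to show $h\le C\delta$.

*Step 1: a rough bound.* By (F1), $\|g\|_4\le3h$. The Paley-Zygmund inequality gives $\mathbb P(|g|\ge h/2)\ge1/144$, so $\mathbb Ea\ge c\min(h,1)$. On the other hand, Pinsker's inequality applied to $\hat Q$ and to $G$ gives
$$\mathbb Ea\le\mathbb E|\rho-1|\le2\sqrt{2\delta}.$$
By choosing $c_0$, we can therefore make $h$ smaller than any given universal constant. In particular $\mathbb Ea^2\ge ch^2$. In Steps 2 and 3 we may also assume $h>\delta$.

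*Step 2: a pointwise inequality.* With $c_1$ as in (F1), define
$$\theta=\frac{6h}{c_1}\log\frac1h,\qquad w=(1-\rho)_+,\qquad b=1-e^{-\min(g_+,\theta)},\qquad k=\rho\log\rho-\rho+1 .$$
Since $h$ is small, $\theta\ge1-e^{-\theta}\ge h$. We claim that
$$k+(\rho-1)f\ \ge\ \frac{a^2}{2}-wf+b\,(1-e^{-f})-\rho\log(1/h)\,\mathbf 1_{g>\theta}.\tag{2}$$

If $\rho\le1$, then $b=0$ and $a=w=1-\rho$. So (2) reduces to the elementary bound $k\ge(1-\rho)^2/2$.

If $\rho>1$, then $w=0$ and $0<b\le a=1-1/\rho$. Minimising over the value of $f$ gives
$$(\rho-1)f+be^{-f}\ge(\rho-1)\Big(1+\log\frac b{\rho-1}\Big).$$
Since $\rho-1=a\rho$, it follows that
$$k+(\rho-1)f-b(1-e^{-f})\ge\log\rho-b-(\rho-1)\log(a/b).$$
Here $\log\rho=-\log(1-a)\ge a+a^2/2\ge b+a^2/2$. The last term vanishes if $g\le\theta$, because then $a=b$. Otherwise $b\ge h$, and that term is at most $\rho\log(1/h)$. This proves (2).

*Step 3: integration.* The left-hand side of (2) has expectation $\mathrm{KL}(\hat Q,Q^*)-\mathrm{KL}(G,Q^*)\le0$. Also, $\mathbb E[be^{-f}]=\mathbb E\,b(Y)$. Since $h\le c_1/2$, (F1) gives
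$$\mathbb E[\rho\,\mathbf 1_{g>\theta}]\le e^{-c_1\theta/(2h)}\,\mathbb Ee^{c_1|g|/h}\le2h^3.$$
Hence
$$ch^2\le\mathbb E[wf]+\mathbb E[b(Y)-b(X)]+2h^3\log(1/h).\tag{3}$$

We have $w\le|g|$ and $|\nabla w|\le|\nabla g|$. By (F1), $\|g\|_{2q}\le2qh$ and $\|\nabla g\|_q\le\sqrt{2q}\,h/\sigma_-$. Lemma 1 and Hölder's inequality then give $\mathbb E[wf]\le2h\delta$.

Next, $b$ is a 1-Lipschitz function of $g$ with values in $[0,\theta]$. Put $D=|\xi|/\sigma_-$. Taylor's formula for $g$, together with (F1), gives
$$|b(Y)-b(X)|\le|\nabla g|\,|\xi|+\min(\theta,hD^2)\le|\nabla g|\,|\xi|+\theta D^p .$$
The first term has expectation at most $h\delta$. For the second, we use $\|D\|_p\le\delta/q$, $h>\delta$ and $\delta^{p-1}\log(1/\delta)\le1/(p-1)\le q$. These give
$$\theta\,\mathbb ED^p\le Ch\log(1/\delta)\,\delta^p/q\le Ch\delta .$$
The last term of (3) can be absorbed into the left-hand side. We obtain $h\le C\delta$.

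*Step 4: conclusion.* By (F1) and the Cauchy-Schwarz inequality,
$$\mathrm{KL}(\hat Q,G)=\mathbb Ek\le\mathbb E[g^2e^{|g|}]\le Ch^2 .$$
The bound on $W_2$ follows from (F2). ∎

To apply Proposition 2, we need a nearly optimal Gaussian with controlled parameters. The next lemma, proved in Appendix B.1, provides one.

**Lemma 3.** *Assume (L) and let $1<p\le2$. There is a Gaussian $G$ with $W_p(G,Q^*)\le10\varepsilon_p$ whose mean $m$ and principal standard deviations $\sigma_i$ satisfy:*

1. $\|\nabla r\|_2^2=|m|^2+\sum_i(\sigma_i-1/\sigma_i)^2\le CL^2$, *and hence* $1/\sigma_-\le C\Lambda$;
2. $\max_i|\sigma_i-1|\le CL/\sqrt{\log(eL/\varepsilon_p)}$;
3. $\sigma_+\le2$ *if (C) holds.*

## 3 Oracle inequalities for $1<p<\infty$

### 3.1 Oracle inequalities for Lipschitz losses

**Theorem 4.** *Let $1<p<\infty$ and assume (L). In every dimension,*
$$W_p(\hat Q,Q^*)\le C_p\,\frac{\Lambda^2}{\sqrt{\log\Lambda}}\,\varepsilon_p .$$
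*If (C) also holds, then $W_p(\hat Q,Q^*)\le C_p\,\Lambda\,\varepsilon_p$.*

Both factors are ratios of two scales. A nearly Gaussian Gibbs posterior can be as narrow as $1/L$. Its width is bounded when the loss is convex, and can reach $L/\sqrt{\log L}$ otherwise. Since the KL divergence is affine invariant, it can exchange an error in a narrow direction for one in a wide direction.

**Proof.** By Lemma 11(3) and the monotonicity of $p\mapsto\varepsilon_p$, it suffices to bound $W_1(\hat Q,Q^*)$ when $1<p\le2$. Take $G$ from Lemma 3. By (F1), Proposition 2 applies with $\delta=C_p\Lambda\varepsilon_p$, for some $C_p\ge1$.

*Step 1: convex losses.* If $\delta\le c_0$, then $W_1(\hat Q,Q^*)\le C\delta+10\varepsilon_p$, because $\sigma_+\le2$. If $\delta>c_0$, then (F2) applied to $Q^*$ gives $W_1(\hat Q,Q^*)\le\sqrt{2\delta}\le C\delta$.

*Step 2: general losses, extreme regimes.* Put $s=\Lambda/\sqrt{\log\Lambda}\ge1$. We must show $W_1(\hat Q,Q^*)\le Cs\delta$. If $\delta\ge\sqrt{\log\Lambda}$, this follows from the bound $W_1(\hat Q,Q^*)\le3L$ in (8). Otherwise $\varepsilon_p\le1$, so Lemma 3(2) gives $\sigma_+\le Cs$. Proposition 2 then settles the case $\delta\le c_0$.

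*Step 3: the regime $c_0<\delta<\sqrt{\log\Lambda}$.* Let $W=W_1(\hat Q,G)$. It suffices to show $W\le Cs\delta$, so we may assume $W\ge\sigma_+$. By duality, there is a 1-Lipschitz $\phi$ with $\int\phi\,\mathrm dG=0$ and $\int\phi\,\mathrm d\hat Q=W$. Let $A=\{\phi>W/2\}$.

By Lemma 11(2), the largest standard deviation of $\hat Q$ is at most $\sigma_++W_2(\hat Q,G)\le3W$. Thus $\mathrm{Var}_{\hat Q}\phi\le9W^2$, and Cantelli's inequality gives $\hat Q(A)\ge1/37$. The data processing inequality gives
$$\delta\ge\hat Q(A)\log\frac1{Q^*(A)}-\log2 .$$
Since $\delta>c_0$, we get $Q^*(A)\ge2e^{-C\delta}$. On the other hand,
$$Q^*(A)\le\mathbb P(\phi(X)>W/4)+\mathbb P(|\xi|>W/4)\le e^{-W^2/(32\sigma_+^2)}+40\varepsilon_p/W .$$
One of these two terms is at least $e^{-C\delta}$. If it is the first, then $W\le C\sigma_+\sqrt\delta\le Cs\delta$. If it is the second, then
$$W\le40\varepsilon_pe^{C\delta}\le40\,\delta\,e^{C\sqrt{\log\Lambda}}/\Lambda\le C\delta .\qquad∎$$

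### 3.2 Oracle inequalities for convex smooth losses

**Theorem 5.** *Assume (S). In every dimension,*
$$W_2(\hat Q,Q^*)\le\frac{1+\sqrt{5\kappa}}{2}\,\varepsilon_2 .$$
*Consequently, $W_p(\hat Q,Q^*)\le C\sqrt{p\kappa}\,\varepsilon_p$ for $2\le p<\infty$.*

No Lipschitz assumption is made here. By scaling, the theorem covers every strongly log-concave target with a $C^2$ potential of condition number $\kappa$. The proof follows the pattern of Céa's lemma, with identity (4) in the role of Galerkin orthogonality.

**Proof.** *Step 1: an identity.* Let $G\in\mathrm{BW}(\mathbb R^d)$, let $(X,Y)$ be any coupling of $G$ and $Q^*$, and put $\xi=Y-X$. The $W_2$-optimal map from $G$ to $\hat Q$ is affine, with a symmetric positive definite linear part $M$. Let $\hat X$ be the image of $X$ under this map, and put $\zeta=\hat X-X$.

For every matrix $B$ and vector $v$,
$$\mathbb E[\nabla V(\hat X)\cdot(B\hat X+v)]=\operatorname{tr}B=\mathbb E[\nabla V(Y)\cdot(BY+v)].$$
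The first equality is the stationarity of $\hat Q$ under affine perturbations. The second is integration by parts. Up to constant vectors, $\zeta$ equals both $(I-M^{-1})\hat X$ and $(M-I)(Y-\xi)$. Moreover $\nabla V(\hat X)-\nabla V(Y)=H(\zeta-\xi)$, where $H$ is an average of Hessians, so that $I\preceq H\preceq\kappa I$. Subtracting gives
$$\mathbb E[(\zeta-\xi)^\top H\zeta]=-\operatorname{tr}(M+M^{-1}-2I)+\mathbb E[\nabla V(Y)\cdot(M-I)\xi].\tag{4}$$

*Step 2: bounding the right-hand side.* Take the $W_2$-optimal coupling. By Brenier's theorem, $X$ is the gradient of a convex function evaluated at $Y$. Work in an orthonormal eigenbasis of $M$, with eigenvalues $M_i$, and set $n_i=\mathbb E[\partial_iV(Y)X_i]$.

Given the other coordinates of $Y$, both $X_i$ and $\partial_iV(Y)$ are nondecreasing in $Y_i$, and the latter has conditional mean zero. Chebyshev's association inequality gives $n_i\ge0$.

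Since $\mathbb E[\partial_iV(Y)\xi_i]=1-n_i$, the right-hand side of (4) equals
$$\sum_i\Big(1+n_i-\frac1{M_i}-M_in_i\Big)\le\sum_i(1-\sqrt{n_i})^2\le\sum_i(1-n_i)^2\le\kappa\|\xi\|_2^2 .$$
The last step uses Cauchy-Schwarz and $\mathbb E[(\partial_iV(Y))^2]=\mathbb E[\partial_{ii}V(Y)]\le\kappa$.

*Step 3: completing the square.* The left-hand side of (4) is at least $\|\zeta-\xi/2\|_2^2-\kappa\|\xi\|_2^2/4$. Hence $\|\zeta-\xi/2\|_2\le\frac12\sqrt{5\kappa}\,\|\xi\|_2$, and
$$W_2(\hat Q,Q^*)\le\|\zeta-\xi\|_2\le\frac{1+\sqrt{5\kappa}}2\,W_2(G,Q^*).$$
Take the infimum over $G$. The statement for $p\ge2$ follows from Lemma 11(3). ∎

### 3.3 The three factors are optimal

**Theorem 6.** *Fix $1\le p<\infty$. For all large $n$, there are smooth functions $u:\mathbb R^2\to\mathbb R$ of each of the following two types.*

1. *(L), (C) and (S) hold with $L=9n$ and $\kappa=10n^2$, and $W_p(\hat Q,Q^*)\ge c_p\,n\,\varepsilon_p>0$.*
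2. *(L) holds with $L=9n$, and $W_p(\hat Q,Q^*)\ge c_p\,n^2\varepsilon_p/\sqrt{\log n}>0$.*

Both examples start from a fixed measure concentrated around a parabola. Its first marginal is exactly Gaussian, but VI does not recover that marginal. Compressing the second coordinate makes the measure nearly Gaussian in Wasserstein distance and leaves this error unchanged. The proof is in Appendix B.2.

## 4 The case of the 1-Wasserstein distance

The bound of Haddouche and Guedj (2023) involves $W_1$. For this distance, the oracle inequality fails.

**Theorem 7.** *In dimension one, there are two families of 1-Lipschitz functions $u$, along each of which $\varepsilon_1$ is positive and tends to zero, with the following properties.*

1. *In the first, (S) holds with $\kappa=2$, and $W_1(\hat Q,Q^*)\ge c\,\varepsilon_1\sqrt{\log(1/\varepsilon_1)}$.*
2. *In the second, $W_1(\hat Q,Q^*)\ge c\,\varepsilon_1\log(1/\varepsilon_1)$.*

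The first family satisfies assumption (A3) of Haddouche and Guedj (2023), with $\ell(\cdot,z)=u$, $K=1$ and $\lambda=2$. It also rules out an oracle inequality at $p=\infty$. Indeed $\varepsilon_\infty\le W_\infty(P,Q^*)\le1$, whereas the proof shows that the variance of $\hat Q$ differs from one. This forces $W_\infty(\hat Q,Q^*)=\infty$.

**Proof.** Let $\varphi$ be the standard normal density, and let $t\to\infty$.

*Step 1: a perturbation in the tail.* Suppose that $u$ is 1-Lipschitz and vanishes on $(-\infty,t]$. Then
$$\mathrm{KL}(P,Q^*)=\mathbb Eu(Z)+\log\mathbb Ee^{-u(Z)}\le C\varphi(t).$$
By Pinsker's inequality, $\hat Q=\mathcal N(\hat m,\hat\sigma^2)$ is within $Ce^{-t^2/4}$ of $P$ in total variation. Comparing distribution functions at $\pm1$ gives $|\hat m|+|\hat\sigma-1|\le Ce^{-t^2/4}$.

Stationarity in the scale parameter reads $1-\hat\sigma^2=J(\hat m,\hat\sigma)$, where $J(m,\sigma)=\mathbb E[u(m+\sigma Z)(Z^2-1)]$. Since $|u'|\le\mathbf 1_{[t,\infty)}$, we have $|\nabla J|\le Ct^2\varphi(t)$ on the segment from $(0,1)$ to $(\hat m,\hat\sigma)$. Thus
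$$1-\hat\sigma^2=J(0,1)+O\big(e^{-t^2/5}\varphi(t)\big).$$

Suppose now that, for some $j\in\{1,2\}$ and some $\alpha$ with $t^{-6}\varphi(t)\le\alpha\le\varphi(t)$,
$$W_1(P,Q^*)\le C\alpha\qquad\text{and}\qquad J(0,1)\ge ct^j\alpha .\tag{5}$$
By Lemma 11(2), for large $t$,
$$W_1(\hat Q,Q^*)\ge\tfrac12|1-\hat\sigma|-C\alpha\ge ct^j\alpha\ge c\,\alpha\log^{j/2}(1/\alpha).$$
In particular $0<\varepsilon_1\le C\alpha$. Since $x\log^{j/2}(1/x)$ increases near zero, the required lower bound follows. It remains to obtain (5).

*Step 2: the case $j=1$.* Take $u'(x)=(x-t)_+^2/(1+(x-t)_+^2)$, so that $0\le u''\le1$. Let $\alpha=\mathbb Eu'(Z)$, which has order $t^{-3}\varphi(t)$. Integration by parts gives $J(0,1)=\mathbb E[Zu'(Z)]\ge t\alpha$.

Since $u$ is nondecreasing, $Q^*$ is stochastically smaller than $P$. For $Y\sim Q^*$ we therefore have $W_1(P,Q^*)=-\mathbb EY=\mathbb Eu'(Y)\le2\alpha$.

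*Step 3: the case $j=2$.* Fix a nonzero smooth $\chi$ supported in $[0,1]$, with $|\chi''|\le1/2$. Set
$$\eta=t^{-2},\qquad \psi(x)=\eta^2\chi\Big(\frac{x-t}\eta\Big),\qquad v=\psi'-x\psi,\qquad u=-\log(1+v),\qquad\alpha=\eta^3\varphi(t).$$
Then $v=\eta\chi'+O(\eta/t)$ and $v'=\chi''+O(1/t)$, where $\chi'$ and $\chi''$ are evaluated at $(x-t)/\eta$. So $u$ is 1-Lipschitz for large $t$.

Because $v\varphi=(\psi\varphi)'$, we have $Q^*=(1+v)P$ and $W_1(P,Q^*)=\int|\psi|\varphi\le C\alpha$. Finally, $u\ge-v+v^2/4$ gives
$$J(0,1)\ge2\,\mathbb E[Z\psi(Z)]+\tfrac14\mathbb E[v(Z)^2(Z^2-1)]\ge-Ct\alpha+ct^2\alpha .$$
This proves (5). ∎

*Matching upper bounds.* These examples have the worst possible dependence on $\varepsilon_1$, in any dimension.

**Theorem 8.** *Assume (L) and set $q=\log(e^2\Lambda/\varepsilon_1)$. Then*
$$W_1(\hat Q,Q^*)\le C\Lambda^3\,q\,\varepsilon_1 .$$
*If (S) also holds, then $W_1(\hat Q,Q^*)\le C(\kappa+\Lambda^2)\sqrt q\,\varepsilon_1$.*

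We do not claim that the powers of $\Lambda$ and $\kappa$ are optimal in this theorem.

**Proof.** *Step 1: a slightly larger exponent.* Since $\varepsilon_1\le L$, we have $q>2$. Let $p=q/(q-1)$. The following lemma is proved in Appendix B.3.

**Lemma 9.** *For this value of $p$, $\varepsilon_p\le C\varepsilon_1$.*

Take $G$ from Lemma 3 for this $p$, so that $W_p(G,Q^*)\le C\varepsilon_1$.

*Step 2: Lipschitz losses.* By Lemma 9 and $\varepsilon_p\le L$,
$$q\le\log(eL/\varepsilon_p)+\log(C\Lambda/L)\le C(\Lambda/L)^2\log(eL/\varepsilon_p).$$
Lemma 3(2) thus gives $\sqrt q\max_i|\sigma_i-1|\le C\Lambda$. Also, $|\sigma_i-1/\sigma_i|\le C\Lambda|\sigma_i-1|$ by Lemma 3(1). The coordinates of $\nabla r(X)$ are $m_i+(\sigma_i-1/\sigma_i)Z_i$, so Gaussian concentration yields
$$\|\nabla r\|_{2q}\le\|\nabla r\|_2+C\sqrt q\,\max_i|\sigma_i-1/\sigma_i|\le C\Lambda^2 .$$
Proposition 2 applies with $\delta=C\Lambda^2q\,\varepsilon_1$. If $\delta\le c_0$, it gives $W_1(\hat Q,Q^*)\le C\Lambda\delta$, since $\sigma_+\le C\Lambda$. If $\delta>c_0$, the same bound follows from (8).

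*Step 3: smooth losses.* Apply (4) to a $W_p$-optimal coupling, and let $W=\|\zeta\|_2=W_2(\hat Q,G)$. The trace in (4) is nonnegative, so
$$W^2\le\big(\kappa\|\zeta\|_q+\|(M-I)\nabla V(Y)\|_q\big)\,\|\xi\|_p .\tag{6}$$
By (F1), $\|\zeta\|_q\le\sqrt q\,W$. By (7), the vector $\nabla V(Y)=Y+\nabla u(Y)$ can be coupled to lie within $2L$ of a standard Gaussian. Hence
$$\|(M-I)\nabla V(Y)\|_q\le(\sqrt q+2L)\|M-I\|_{\mathrm F}\le(\sqrt q+2L)\,W/\sigma_- .$$
Substituting in (6) gives $W\le C(\kappa+\Lambda^2)\sqrt q\,\varepsilon_1$. The triangle inequality completes the proof. ∎

## 5 Consequences for the Bures-Wasserstein SGD

We use Theorem 4 of Lambert et al. (2022). Suppose that the potential has Hessian between $\alpha I$ and $I$, the step size satisfies $\eta\le\alpha^2/60$, and the initial covariance lies between $\frac\alpha9I$ and $\frac1\alpha I$. Then the iterates satisfy
$$\mathbb EW_2^2(\hat Q_N,\hat Q)\le e^{-\alpha N\eta}\,W_2^2(\hat Q_0,\hat Q)+36d\eta/\alpha^2 .$$
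Under (S), this applies with $\alpha=1/\kappa$ in the coordinates $\sqrt\kappa\,x$.

**Corollary 10.** *Assume (S), that every $\ell(\cdot,z)$ is $K$-Lipschitz, and that $R$ is finite. Run the algorithm in these rescaled coordinates, starting from $P$, with $\eta\le1/(60\kappa^2)$. Then, for the fixed sample $S$,*
$$\mathbb E\big|\Delta_S(\hat Q_N)-\Delta_S(Q^*)\big|\le2K\Big(e^{-N\eta/(2\kappa)}\,W_2(P,\hat Q)+6\sqrt{d\eta\kappa}+\frac{1+\sqrt{5\kappa}}2\,\varepsilon_2\Big).$$
*The same bound holds for $\mathbb E|R(\hat Q_N)-R(Q^*)|$, with $K$ in place of $2K$.*

The first two terms can be made arbitrarily small by tuning the algorithm. The third involves the distance from $Q^*$ to the whole Gaussian family, with a coefficient free of the dimension. This justifies reading the residual as a limitation of the Gaussian family itself.

**Proof.** The functions $\Delta_S$ and $R$ are $2K$-Lipschitz and $K$-Lipschitz respectively. Use $W_1(\hat Q_N,Q^*)\le W_2(\hat Q_N,\hat Q)+W_2(\hat Q,Q^*)$. Bound the first term by the result above, after undoing the scaling, and the second by Theorem 5. ∎

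## 6 Conclusion

For $1<p<\infty$ and Lipschitz losses, choosing the Gaussian by its KL divergence costs a dimension-free factor in $W_p$, and we have found its exact order. For $W_1$ the cost grows logarithmically, with a sharp exponent. Two questions remain.

*Does convexity alone improve the logarithm?* For convex Lipschitz losses without a smoothness bound, Theorems 7 and 8 place the exponent of $\log(1/\varepsilon_1)$ between $1/2$ and $1$.

*Which other families satisfy an oracle inequality?* The pointwise argument behind (2) does not use Gaussianity. The rest of Proposition 2 relies on moment comparisons for log-density ratios, which may be available for other exponential families.

## Appendix A. Additional background

**(F1) Gaussian estimates** (Janson, 1997; Ledoux, 2001). Norms here are taken under a Gaussian $G$. Let $g$ be a nonzero polynomial of degree at most two, $A$ an affine vector-valued map, and $s\ge2$. Hypercontractivity gives
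$$\|g\|_s\le(s-1)\|g\|_2,\qquad\|A\|_s\le\sqrt s\,\|A\|_2,\qquad\mathbb Ee^{c_1|g|/\|g\|_2}\le2,$$
for a universal $c_1>0$. The Hermite expansion of $g$ gives
$$\|\nabla g\|_2\le\sqrt2\,\|g\|_2/\sigma_-,\qquad\|\nabla^2g\|_{\mathrm F}\le\sqrt2\,\|g\|_2/\sigma_-^2 .$$
A 1-Lipschitz function has variance at most $\sigma_+^2$. It exceeds its mean by $t$ with probability at most $e^{-t^2/(2\sigma_+^2)}$.

**(F2) Talagrand's inequality** (Otto and Villani, 2000). If $\nu$ is $\alpha$-strongly log-concave, then $W_2^2(\mu,\nu)\le2\,\mathrm{KL}(\mu,\nu)/\alpha$.

**(F3) Displacement convexity** (Ambrosio et al., 2008, Theorem 9.4.10). Let $1<p<\infty$, and let $(X,Y)$ be the $W_p$-optimal coupling of two absolutely continuous laws with finite $p$-th moments. Then the KL divergence of the law of $(1-s)X+sY$ from $P$ is convex in $s\in[0,1]$.

**(F4) Score bound.** Let $\nu\propto e^{-U}$ and $\mu\propto e^{-v}\nu$ have finite $p$-th moments. Suppose that $U$ and $v$ have bounded Hessians and that $\nabla^2U\succeq I$. Then $W_p(\mu,\nu)\le\|\nabla v\|_{L^p(\mu)}$.

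For $p\in\{1,2\}$, see Huggins et al. (2018, Theorem 5.2). In general, drive the stationary Langevin diffusions $X_t$ of $\nu$ and $Y_t$ of $\mu$ by the same Brownian motion. Then
$$|X_t-Y_t|\le e^{-t}|X_0-Y_0|+\int_0^te^{s-t}|\nabla v(Y_s)|\,\mathrm ds .$$
Take $L^p$ norms and let $t\to\infty$.

*Two a priori bounds under (L).* Mollifying $u$ and letting $p\to\infty$ in (F4) gives the known estimate (see Khudiakova et al., 2024)
$$\varepsilon_p\le W_\infty(P,Q^*)\le L .\tag{7}$$
Optimality of $\hat Q$ gives $\mathrm{KL}(\hat Q,P)\le\int u\,\mathrm d(P-\hat Q)\le L\,W_2(\hat Q,P)$. By (F2), $W_2(\hat Q,P)\le2L$, so
$$W_1(\hat Q,Q^*)\le3L .\tag{8}$$

**Lemma 11.** *Let $1\le p<\infty$.*

1. *In any orthonormal basis, the marginals of two laws satisfy $\sum_iW_1(\mu_i,\nu_i)^2\le W_1(\mu,\nu)^2$.*
2. *Between Gaussians, $W_2\le2W_1$ and $W_p\le\sqrt p\,W_2$.*
3. $W_p(\hat Q,Q^*)\le2\sqrt p\,W_1(\hat Q,Q^*)+3\sqrt p\,\varepsilon_p$.

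**Proof.** The first claim follows from Jensen's inequality $\sum_i(\mathbb E|\xi_i|)^2\le(\mathbb E|\xi|)^2$, applied to the displacement of an optimal coupling.

For the second, diagonalise the linear part of the $W_2$-optimal map. The map is then increasing in each coordinate separately. So its displacement $\xi$ satisfies $\mathbb E|\xi_i|=W_1(\mu_i,\nu_i)$. Each $\xi_i$ is Gaussian, and hence $\mathbb E\xi_i^2\le(1+\pi/2)(\mathbb E|\xi_i|)^2$. Summing and using the first claim gives $W_2\le2W_1$. The bound on $W_p$ follows from (F1).

For the third, any Gaussian $G$ satisfies
$$W_p(\hat Q,Q^*)\le2\sqrt p\,\big(W_1(\hat Q,Q^*)+W_p(G,Q^*)\big)+W_p(G,Q^*).$$
Take the infimum over $G$. ∎

## Appendix B. Additional proofs

### B.1 Proof of Lemma 3

*Step 1: construction.* Choose a Gaussian $G_0$ with $W_p(G_0,Q^*)\le2\varepsilon_p$, and work in an orthonormal eigenbasis of its covariance. For $Y\sim Q^*$, define
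$$m_i=\mathbb EY_i,\qquad\sigma_i=\sqrt{\pi/2}\;\mathbb E|Y_i-m_i|,\qquad G=\bigotimes_i\mathcal N(m_i,\sigma_i^2).$$
As functions of the law of $Y_i$, the quantities $m_i$ and $\sigma_i$ are respectively 1-Lipschitz and 3-Lipschitz for $W_1$ (compare Huggins et al., 2018, Theorem 4.1). For a Gaussian law they are its mean and standard deviation. By Lemma 11(1), every Gaussian $G'$ that is diagonal in this basis satisfies $W_2(G,G')\le4W_1(Q^*,G')$.

Taking $G'=G_0$ gives $W_p(G,Q^*)\le10\varepsilon_p$. Taking $G'=P$ gives
$$|m|^2+\sum_i(\sigma_i-1)^2\le16L^2 .\tag{9}$$
Under (C), the Brascamp-Lieb inequality gives $\operatorname{Var}Y_i\le1$. This proves the third claim.

*Step 2: the first claim.* If $\sigma_i>1/2$, then $|\sigma_i-1/\sigma_i|\le3|\sigma_i-1|$, and (9) applies. By (9), at most $64L^2$ indices remain.

For such an index, let $\chi(y)$ be $(y-m_i)/(2\sigma_i)$ clipped to $[-1,1]$. Markov's inequality and integration by parts give
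$$\frac1{4\sigma_i}\le\mathbb E\chi'(Y_i)=\mathbb E\big[\chi(Y_i)(Y_i+\partial_iu(Y))\big]\le|m_i|+\frac12+\mathbb E|\partial_iu(Y)| .$$
Squaring and summing over these indices gives $\sum\sigma_i^{-2}\le CL^2$, as required.

*Step 3: the second claim.* Let $T_i$ be the increasing map from $\mathcal N(0,1)$ to the law of $Y_i$. On the line, this map is optimal for both $W_1$ and $W_\infty$. In particular $|T_i(z)-z|\le L$, by (7).

Suppose $\sigma_i\ne1$, and put $t=2L/|\sigma_i-1|$. By (9), $t\ge1/2$. Then
$$10\varepsilon_p\ge\mathbb E|m_i+\sigma_iZ-T_i(Z)|\ge L\,\mathbb P\big(|m_i+(\sigma_i-1)Z|\ge2L\big)\ge L\,\mathbb P(Z\ge t)\ge Le^{-Ct^2}.$$
Thus $\log(eL/\varepsilon_p)\le Ct^2$, which is the claim. ∎

### B.2 Proof of Theorem 6

*Step 1: a fixed target.* Let $\phi(t)=\sqrt{1+t^2}$. Define $\nu\propto e^{-U}$ on $\mathbb R^2$, where
$$U(x,y)=x^2/2+\phi(y-x^2/8).$$
The first marginal of $\nu$ is $\mathcal N(0,1)$. We claim that no Gaussian minimiser of $\mathrm{KL}(\cdot,\nu)$ has this first marginal.

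Write a Gaussian vector as $(X,Y)=(m+\sigma Z_1,\ a+bZ_1+\tau Z_2)$, with $\sigma,\tau>0$. Up to a constant, its divergence from $\nu$ is
$$(m^2+\sigma^2)/2-\log(\sigma\tau)+\mathbb E\phi(Y-X^2/8).$$
Suppose that a critical point has $(m,\sigma)=(0,1)$, and put $N=a+bZ_1-Z_1^2/8$. The derivatives in $a$, $b$ and $\sigma$ show that $\phi'(N+\tau Z_2)$ is orthogonal to $1$, $Z_1$ and $Z_1^2$. Hence $\mathbb E[N\phi'(N+\tau Z_2)]=0$. But $t\mapsto\mathbb E\phi'(t+\tau Z_2)$ is odd and strictly increasing, so this expectation is positive. This proves the claim.

Fix one Gaussian minimiser $Q_0$ for $\nu$.

*Step 2: the examples.* Choose a smooth even $F$ with $F(x)=x^2/2$ on $[-1,1]$, $0\le F''\le1$ and $|F'|\le2$. Put $F_n(x)=n^2F(x/n)$. Then $0\le F_n(x)\le x^2/2$ and $|F_n'|\le2n$.

In case 1, take $s=1/2$ and
$$u(x,y)=3F_n(x)+\phi\big(ny-F_n(x)\big).$$
Its Hessian is $\operatorname{diag}((3-\phi')F_n'',0)+\phi''vv^\top$, with $v=(-F_n',n)$. This lies between $0$ and $(4+5n^2)I$, so (C) and (S) hold.

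In case 2, take $s=n/\sqrt{B\log n}$, where $B\ge8p$ is a large constant, and
$$u(x,y)=-(1-s^{-2})F_n(x)-F_n(y)+\phi\Big(ny-\frac{F_n(x)}{4s^2}\Big).$$
Both functions are $9n$-Lipschitz for large $n$.

*Step 3: $\varepsilon_p\le C_p/n$.* Let $T$ have density proportional to $e^{-\phi}$, independently of $Z$. Let $Q'$ be the law of
$$\Big(sZ,\ \frac1n\Big(T+\frac{F_n(sZ)}{4s^2}\Big)\Big).$$
The second coordinate has $L^p$ norm at most $C_p/n$, so $Q'$ is within $C_p/n$ of a Gaussian. It remains to show $W_p(Q',Q^*)\le C_p/n$. The potential of $Q'$ is
$$\tilde V(x,y)=\frac{x^2}{2s^2}+\phi\Big(ny-\frac{F_n(x)}{4s^2}\Big).$$

In case 1, $|\nabla(V-\tilde V)|\le3|x|\mathbf 1_{|x|>n}+|y|$. This has $L^p(Q')$ norm at most $C_p/n$, and (F4) applies with reference measure $Q^*$.

In case 2, $V\ge\tilde V$, with equality on $[-n,n]^2$. Draw a point from $Q'$ and accept it with probability $e^{\tilde V-V}$. On rejection, replace it by an independent draw from $Q^*$. The output has law $Q^*$. For large $n$, rejection has probability at most $3n^{-B/2}$, and $Q^*\le2Q'$. The Cauchy-Schwarz inequality gives
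$$W_p(Q',Q^*)\le C_p\,s\,n^{-B/(4p)}\le C_p/n .$$

*Step 4: $W_1(\hat Q,Q^*)\ge c_ps$.* Let $\nu_n$ and $\hat\nu_n$ be the images of $Q^*$ and $\hat Q$ under $(x,y)\mapsto(x/s,ny)$. By affine invariance, $\hat\nu_n$ is a Gaussian minimiser for $\nu_n$.

The potential $U_n(x,y)=V(sx,y/n)$ of $\nu_n$ converges pointwise to $U$. It also satisfies
$$U_n(x,y)\ge x^2/8+\phi\big(y-F_n(sx)/(4s^2)\big).$$
After translating $y$ by $F_n(sx)/(4s^2)$, dominated convergence shows that $\int e^{-U_n}\to\int e^{-U}$. By Scheffé's lemma, $\nu_n\to\nu$ in total variation.

In case 1, $0\le U_n\le C(1+x^2+y^2)$. In case 2, the same bound holds after adding $n^2x^2\mathbf 1_{|x|>\sqrt{B\log n}}$ to the right-hand side. The $Q_0$-integral of this extra term tends to zero if $B$ is large enough. In both cases, therefore,
$$\limsup_n\mathrm{KL}(\hat\nu_n,\nu_n)\le\lim_n\mathrm{KL}(Q_0,\nu_n)=\mathrm{KL}(Q_0,\nu).$$

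The sequence $(\hat\nu_n)$ has bounded divergence from a tight sequence, so it is tight. By joint lower semicontinuity of the KL divergence, each of its limit points is a Gaussian minimiser for $\nu$. By Step 1, the $W_1$ distance between the first marginals of $\hat\nu_n$ and $\nu_n$ stays bounded away from zero for large $n$. Undoing the scaling gives $W_1(\hat Q,Q^*)\ge c_ps$.

Steps 3 and 4 give $W_p(\hat Q,Q^*)\ge c_p\,ns\,\varepsilon_p$, which proves both statements. ∎

### B.3 Proof of Lemma 9

Choose a Gaussian $G$ and a coupling $(X,Y)$ of $G$ and $Q^*$ with $\mathbb E|X-Y|\le2\varepsilon_1$. By (7) and Lemma 11(2), $W_2(G,P)\le6L$, so $\sigma_+\le1+6L$.

Let $A=\{|X-Y|>\Lambda^2/\varepsilon_1\}$. Its probability $\eta$ is at most $2\varepsilon_1^2/\Lambda^2$. If $\eta>0$, let $\mu$ and $\nu$ be the conditional laws of $X$ and $Y$ given $A$. Both $\mathrm{KL}(\mu,G)$ and $\mathrm{KL}(\nu,Q^*)$ are at most $\log(1/\eta)$. Jensen's inequality gives
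$$\mathrm{KL}(\nu,P)\le\mathrm{KL}(\nu,Q^*)+\int u\,\mathrm d(P-\nu)\le\log(1/\eta)+L\,W_2(\nu,P).$$
Applying (F2) to $P$ and to $G$, we get
$$W_2(\nu,P)\le2L+\sqrt{2\log(1/\eta)},\qquad W_2(\mu,G)\le\sigma_+\sqrt{2\log(1/\eta)} .$$
Hence $W_2^2(\mu,\nu)\le C\Lambda^2\log(e/\eta)$.

On $A$, replace the coupling by a $W_2$-optimal coupling of $\mu$ and $\nu$. This preserves the marginals. If $\eta=0$, keep the original coupling. Since $\eta\log(e/\eta)\le1$, the resulting displacement $\xi$ satisfies
$$\|\xi\|_1\le2\varepsilon_1+C\Lambda\sqrt\eta\le C\varepsilon_1,\qquad\|\xi\|_2^2\le\frac{\Lambda^2}{\varepsilon_1}\cdot2\varepsilon_1+C\Lambda^2\le C\Lambda^2 .$$
Hölder's inequality and the choice of $q$ now give
$$\varepsilon_p\le\|\xi\|_1^{1-2/q}\,\|\xi\|_2^{2/q}\le C\varepsilon_1(\Lambda/\varepsilon_1)^{2/q}\le C\varepsilon_1 .\qquad∎$$
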